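# A short proof of the inheritance of the spectral gap by blocked and collapsed Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mak and Hobert proved that a spectral gap passes from a full Gibbs sampler to all cycles and mixtures of Gibbs steps, including blocked and collapsed samplers. A short, self-contained proof of this theorem is given. It rests on one observation: any cycle or mixture is a convex combination of any prescribed single-coordinate update and a contraction. Multiplying or averaging these decompositions reduces the theorem to the triangle inequality. The generalized solidarity principle, from which the theorem was originally deduced, is obtained as a by-product.

## 1. Introduction

A Gibbs sampler (Geman and Geman (1984), Gelfand and Smith (1990)) explores a distribution $\pi$ on a product space $\mathcal X_1\times\cdots\times\mathcal X_K$ by repeatedly redrawing some coordinates from their conditional law given the rest. The user decides which coordinates to redraw together (*blocking*), which to integrate out beforehand (*collapsing*), and whether to make the updates in a fixed order or at random. One would like to know whether any of these decisions can destroy a spectral gap.

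We first describe the setting informally; definitions are in Section 2. Each update, or *Gibbs step*, acts on $L^2(\pi)$ as an orthogonal projection. Given steps that together update all coordinates, their product is a *cycle*, and a convex combination of them with positive weights is a *mixture*. Write $P_{E_i}$ for the step that redraws coordinate $i$ alone. The *full* Gibbs samplers are the deterministic scans $P_{E_{\rho(1)}}\cdots P_{E_{\rho(K)}}$, with $\rho$ a permutation, and the random scans $\sum_i v_iP_{E_i}$.

Blocking can make the spectral gap smaller (Liu, Wong and Kong (1994)). The main theorem of Mak and Hobert (2026) says that neither blocking nor collapsing can close it.

**Theorem 1.1** (Mak and Hobert). *Suppose that at least one full Gibbs sampler for $\pi$ has a spectral gap. Then so do all cycles and mixtures of Gibbs steps, and all cycles and mixtures of collapsed Gibbs steps.*

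*Proof.* Combine Theorem 4.1 and Corollary 4.2. ∎

Our contribution is the proof. If $M\subseteq N$ are closed subspaces, then
$$P_M=\tfrac12P_N+\tfrac12(2P_M-P_N),$$
and $2P_M-P_N$ is a contraction. Substituting this identity into a cycle or mixture $Q$ gives an $\varepsilon>0$ and contractions $C_i$ such that
$$Q=\varepsilon P_{E_i}+(1-\varepsilon)C_i,\qquad i=1,\dots,K. \tag{1.1}$$
Averaging these equations exhibits any random scan as a convex component of $Q$. Multiplying them exhibits any deterministic scan as a convex component of $Q^K$. The theorem follows on taking powers.

The solidarity of the full samplers, meaning that all or none of them have a gap, is due to Chlebicka, Łatuszyński and Miasojedow (2025). They used the generalized Friedrichs angle and the inclination of Badea, Grivaux and Müller (2011). Mak and Hobert (2026) quote the equivalences in Theorem 4.1 of the latter paper and apply them repeatedly, reordering a product and breaking up one block at a time. They treat collapsed samplers by identifying spectra, with the help of a result of Rosenthal and Rosenthal (2015).

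The most direct earlier passages from a mixture to a cycle that we know of are those of Gaitonde and Mossel (2024), Kwon, Jones and Qin (2026) and Kwon (2026), and the proof of the detectability lemma by Anshu, Arad and Vidick (2016). Each follows a vector through the sweep and bounds its displacement in terms of the norm lost at each step. To reach Theorem 1.1 from such an estimate, one must add the reverse passage from a cycle to a mixture, a change of weights, and a comparison of blocks with single coordinates. Equation (1.1) replaces the estimate and all three additions. The price is in the constants, which are polynomial in the number of steps in those papers and much weaker here. Theorem 1.1 makes no claim about constants.

Both ingredients of our argument have precedents. Splitting one sampler off another is how Roberts and Rosenthal (1997, Proposition 3.2) pass from a deterministic scan to a random scan. It is also the usual way to change weights (Jones, Roberts and Rosenthal (2014), Proposition 2; Chlebicka, Łatuszyński and Miasojedow (2025), Lemma 3.3), and it resembles the change of generators for random walks on groups (Kesten (1959)). In those arguments the remainder is a Markov operator.

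Operators of the form $\varepsilon\,\mathrm{Id}+(1-\varepsilon)C$, with $C$ an arbitrary contraction, are the averaged operators of Baillon, Bruck and Reich (1978); see also Dye (1989). It is known that they include the orthogonal projections and are closed under products and convex combinations (Badea and Lyubich (2010), Section 1.4 and Lemma 3.5). What we add is to split off a larger projection in place of the identity. This makes the splitting argument work for cycles and for blocks, a use that we have not seen elsewhere.

Section 2 fixes notation. Section 3 proves a comparison theorem for projections on a Hilbert space, and Section 4 applies it to Gibbs steps and collapsed Gibbs steps. Beyond basic properties of orthogonal projections, the proof of Theorem 1.1 uses only the spectral radius formula.

## 2. Preliminaries

### 2.1. Operators and spectral gaps

Write $[n]=\{1,\dots,n\}$. On a complex Hilbert space $H$, let $P_M$ be the orthogonal projection onto a closed subspace $M$. A *contraction* is a linear operator of norm at most $1$. The spectral radius of a bounded operator $T$ is $r(T)=\inf_{n\ge1}\|T^n\|^{1/n}$ (Murphy (1990), Theorem 1.2.7), which we take as the definition if $H=\{0\}$. Hence
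$$r(T)<1\quad\Longleftrightarrow\quad \|T^n\|<1\ \text{ for some } n\ge1. \tag{2.1}$$

Let $\pi$ be a Borel probability measure on a product $\mathcal X_1\times\cdots\times\mathcal X_K$ of $K\geq2$ complete separable metric spaces. Let $\Pi$ be the orthogonal projection of the complex space $L^2(\pi)$ onto the constants, and let $L^2_0(\pi)$ be the subspace of functions with mean zero.

A Markov operator $Q$ with invariant distribution $\pi$ has a *spectral gap* if $r(Q-\Pi)<1$. The operator $Q-\Pi$ vanishes on the constants and agrees with $Q$ on the invariant subspace $L_0^2(\pi)$. An equivalent condition is therefore $r(Q|_{L^2_0(\pi)})<1$.

### 2.2. Gibbs steps, cycles and mixtures

For a nonempty proper subset $J$ of $[K]$, let $E_J$ be the closed subspace of elements of $L^2(\pi)$ that have a version depending only on the coordinates outside $J$. Put $E_i=E_{\{i\}}$. The *Gibbs step* with block $J$ is the projection $P_{E_J}$, that is, conditional expectation given the coordinates outside $J$. Every $E_J$ contains the constants, and
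$$E_J\subseteq E_i\qquad\text{for } i\in J. \tag{2.2}$$

Throughout, *weights* are positive and sum to one. Let $J_1,\dots,J_g$ be blocks with union $[K]$; they may overlap or repeat. The operator $P_{E_{J_1}}\cdots P_{E_{J_g}}$ is a *cycle*, and $\sum_{d=1}^g w_dP_{E_{J_d}}$ is a *mixture* for any weights $w_d$. A cycle or mixture is a *full Gibbs sampler* if its blocks are $\{1\},\dots,\{K\}$ in some order.

## 3. A comparison principle for the spectral gap

Let $0<\varepsilon<1$, and let $B$ be a contraction on $H$. Write
$$A\succeq_\varepsilon B\qquad\text{if}\qquad A=\varepsilon B+(1-\varepsilon)C\ \text{ for some contraction } C.$$
Since the contractions form a convex set, this holds whenever $A$ is a convex combination of contractions in which $B$ has coefficient at least $\varepsilon$. Products of contractions are contractions, so multiplying out gives
$$A_j\succeq_\varepsilon B_j\ \text{ for all } j\in[m]\quad\Longrightarrow\quad A_1\cdots A_m\succeq_{\varepsilon^m}B_1\cdots B_m. \tag{3.1}$$

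**Lemma 3.1.** *If $M\subseteq N$ are closed subspaces of $H$, then $P_M\succeq_{1/2}P_N$. In particular, $P_M\succeq_{1/2}\mathrm{Id}$.*

*Proof.* We have $P_M=\frac12P_N+\frac12(2P_M-P_N)$. The operator $2P_M-P_N$ acts as $1$, $-1$ and $0$ on the three orthogonal summands of $H=M\oplus(N\cap M^\perp)\oplus N^\perp$, so it is a contraction. ∎

**Theorem 3.2.** *Let $M_1,\dots,M_g$ and $N_1,\dots,N_k$ be closed subspaces of $H$ such that each $N_i$ contains some $M_d$. For weights $w_d$ and $v_i$, let*
$$Q\in\Big\{P_{M_1}\cdots P_{M_g},\ \sum_{d=1}^g w_dP_{M_d}\Big\},\qquad G\in\Big\{P_{N_1}\cdots P_{N_k},\ \sum_{i=1}^k v_iP_{N_i}\Big\}.$$
*If $r(G)<1$, then $r(Q)<1$.*

*Proof.* Put $\varepsilon=2^{-g}$ if $Q$ is the product, and $\varepsilon=\frac12\min_d w_d$ if it is the sum. We claim that
$$Q\succeq_\varepsilon P_{N_i}\qquad\text{for every } i\in[k]. \tag{3.2}$$
Choose $d$ with $M_d\subseteq N_i$, so that $P_{M_d}\succeq_{1/2}P_{N_i}$ by Lemma 3.1. If $Q$ is the sum, substitute this decomposition into its $d$th term. If $Q$ is the product, use also $P_{M_e}\succeq_{1/2}\mathrm{Id}$ for $e\ne d$, and apply (3.1). This proves (3.2).

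If $G$ is the sum, averaging the decompositions (3.2) with the weights $v_i$ gives $Q\succeq_\varepsilon G$. If $G$ is the product, (3.1) gives $Q^k\succeq_{\varepsilon^k}G$. Thus $Q^m\succeq_{\varepsilon^m}G$, with $m=1$ or $m=k$ respectively. By (3.1) and the triangle inequality,
$$\|Q^{mn}\|\le\varepsilon^{mn}\|G^n\|+1-\varepsilon^{mn},\qquad n\ge1. \tag{3.3}$$
The right side is less than $1$ whenever $\|G^n\|<1$, so (2.1) completes the proof. ∎

The next corollary is not needed for Theorem 1.1. It shows that the result quoted in the original proof also follows from (3.2).

**Corollary 3.3.** *Let $\mathscr T$ consist of the products of $P_{M_1},\dots,P_{M_g}$ in all orders and their convex combinations with all choices of weights. If $1$ lies outside the spectrum of one member of $\mathscr T$, then every member of $\mathscr T$ has norm less than $1$.*

*Proof.* Suppose $1$ lies outside the spectrum of $T\in\mathscr T$. By (3.2) with $k=1$ and $N_1=H$, we have $T\succeq_\varepsilon\mathrm{Id}$ for some $\varepsilon$. As in Badea and Lyubich (2010, Section 1.3), the spectrum of $T$ then lies in the disk $|z-\varepsilon|\le1-\varepsilon$. Every point of this disk other than $1$ has modulus less than $1$, and the spectrum is compact, so $r(T)<1$.

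By Theorem 3.2, the self-adjoint operator $G=g^{-1}\sum_dP_{M_d}$ satisfies $\|G\|=r(G)<1$. Now (3.3) with $m=n=1$ gives $\|Q\|<1$ for every $Q\in\mathscr T$. ∎

Applied on the orthogonal complement of $\bigcap_dM_d$, Corollary 3.3 gives the equivalences that Mak and Hobert (2026, Lemma 3.1) take from Badea, Grivaux and Müller (2011). Applied to Gibbs steps on $L^2_0(\pi)$, it gives the generalized solidarity principle (Mak and Hobert (2026), Corollary 3.5).

## 4. Inheritance of the spectral gap

### 4.1. Cycles and mixtures of Gibbs steps

**Theorem 4.1.** *Let $G$ be a full Gibbs sampler with a spectral gap. Then any cycle or mixture $Q$ of Gibbs steps has a spectral gap.*

*Proof.* Let $H=L^2_0(\pi)$. If a closed subspace $F$ of $L^2(\pi)$ contains the constants, then $P_F$ restricts to the orthogonal projection of $H$ onto $F\cap H$. The blocks $J_1,\dots,J_g$ of $Q$ cover $[K]$, so by (2.2) each $E_i$ contains some $E_{J_d}$. Apply Theorem 3.2 to $Q|_H$ and $G|_H$, with $M_d=E_{J_d}\cap H$ and with the spaces $E_i\cap H$, in the order used by $G$, as $N_1,\dots,N_K$. ∎

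### 4.2. Collapsed Gibbs steps

Let $I$ be a proper subset of $[K]$ with at least two elements, and put $I^c=[K]\setminus I$. Let $\pi_I$ be the marginal of $\pi$ on the coordinates in $I$, and let $\Pi_I$ be the projection of $L^2(\pi_I)$ onto the constants. A cycle or mixture of *collapsed* Gibbs steps is a cycle or mixture for the target $\pi_I$. Its blocks are nonempty proper subsets $J_1,\dots,J_g$ of $I$ with union $I$.

**Corollary 4.2.** *Under the hypothesis of Theorem 4.1, any cycle or mixture $Q$ of collapsed Gibbs steps has a spectral gap.*

*Proof.* Regard a function of the coordinates in $I$ as a function of all $K$ coordinates. This identifies $L^2(\pi_I)$ with $E_{I^c}\subseteq L^2(\pi)$ and preserves inner products and means. The collapsed step with block $J_d$ becomes the orthogonal projection of $E_{I^c}$ onto its subspace $E_{J_d\cup I^c}$. It is therefore the restriction of the Gibbs step with block $J_d\cup I^c$.

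These enlarged blocks are proper subsets of $[K]$ and cover it. Hence $Q$ is the restriction to the invariant subspace $E_{I^c}$ of a cycle or mixture $\widetilde Q$ for $\pi$. By Theorem 4.1 and (2.1), there is an $n$ with
$$\|(Q-\Pi_I)^n\|\le\|(\widetilde Q-\Pi)^n\|<1,$$
and so $r(Q-\Pi_I)<1$. ∎

**Remark 4.3.** Mak and Hobert describe a Gibbs step both as a conditional expectation and as the projection onto $\bigcap_{i\in J}E_i$. For some $\pi$, null sets make this intersection larger than $E_J$; see Berti, Pratelli and Rigo (2008). The proofs above hold under either description. They use only that the ranges of the steps of $Q$, viewed as closed subspaces of $L^2(\pi)$, contain the constants, and that each $E_i$ contains one of them.
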